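\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand*{\tr}{^{\mathsf{T}}}
\newcommand{\He}{\operatorname{He}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ep}{\varepsilon}
\newcommand{\tth}{\tilde{\theta}}
\newcommand{\Tq}{T_{\mathrm q}}
\newcommand{\Te}{T_{\mathrm e}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{\LARGE\bf The Largest Certifiable Sampling Interval of Observers with Intersample Injection: A Phase Formula for Single-Output Linear Plants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
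\maketitle

\begin{abstract}
This paper studies how far apart measurements can be before the quadratic Lyapunov conditions for observers with intersample injection become infeasible. For single-output Lipschitz plants, both observer gains are eliminated from these conditions without loss. The customary exponential timer weight is shown to lose at most a factor $\pi$ against the best weight, and this factor is sharp. For detectable single-output linear plants with at least two modes that do not already decay faster than the prescribed rate, the largest certifiable interval is given exactly by a scalar formula in the eigenvalues of these modes. Imposing a sample-and-hold injection amounts to adding one eigenvalue. With any number of outputs, a detectable linear plant has a convergent sample-and-hold observer for all sampling intervals up to $T_2$ whenever $\omega T_2+\sqrt{8hT_2}<\pi$. Here $h$ is the sum of the real parts, and $\omega$ the largest imaginary part, of the eigenvalues in the closed right half-plane. Conversely, in the single-output case, if no eigenvalue contributes more than half of $h$ and the intervals may vary by a factor of two, then no choice of gains tolerates more than $4.3$ times the value of the formula, whatever the order of the plant.
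\end{abstract}

\section{Introduction}
\subsection{Background}
When the output of a plant is measured only at irregular times, an observer can correct its estimate impulsively \cite{F16} or spread the correction over the following interval. The second option includes the sample-and-hold observer \cite{RKA}, the output predictor \cite{KK}, and exponentially decaying gains \cite{AFG}. Ferrante, Gouaisbaut, Sanfelice, and Tarbouriech \cite{FGST} unified such schemes by storing the measured output error in a state $\theta$, which evolves as $\dot\theta=H\theta$ and is injected through a gain $L$. They design $L$ and $H$ together from matrix inequalities, obtained from a quadratic Lyapunov function with a weight $e^{\delta\tau}$ that depends on a timer $\tau$.

The largest admissible sampling interval $T_2$ is estimated in \cite{FGST} by semidefinite programming, with a search over $\delta$ and $T_2$. Such a computation does not explain why it stops where it does. For instance, an oscillator of frequency $2$ is treated there with $T_2=0.41$, although periodic sampling preserves observability for all periods below $\pi/2$. The gap could be due to the exponential weight, to the form of the Lyapunov function, or to the observer itself.

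To our knowledge, other work does not settle this point. The observer in \cite{FS} combines both types of correction and is again designed from sufficient matrix inequalities. General clock-dependent Lyapunov functions \cite{Briat} give sharper numerical tests for a given plant; see also the survey \cite{Hetel}. Explicit bounds on $T_2$ are known for a \emph{given} continuous-time design \cite{CTN,NTC,KAG}. In particular, \cite{KAG} obtains $0.376$ for an observer of the unit oscillator and notes the upper limit $\pi$. Bounds in terms of the unstable poles, optimized over the design, are known for the related delay margin problem \cite{MM,QZC,RKL}.

\subsection{Contribution}
We ask for the exact value of $T_2$ at which the conditions in \cite{FGST} cease to be feasible, and for how much is lost at that point. Our answer has three parts.

First, for single-output Lipschitz plants with prescribed decay rate and $\mathcal L_2$-gain, the conditions are equivalent to an inequality containing neither the timer nor the gains. The exponential weight costs at most a factor $\pi$.

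Second, consider a linear single-output plant, and shift its eigenvalues by the prescribed decay rate. Let $\mu_1,\dots,\mu_m$ be those in the closed right half-plane, and assume that they are observable and that $m\geq2$. We show that the strict conditions, with a free timer weight, are feasible if and only if
\begin{equation}\label{eq:intro}
\Omega T_2+2\sum_{j=1}^m\arctan\frac{\re\mu_j}{\Omega-\im\mu_j}<\pi
\qquad\text{for some }\Omega>\max_j\im\mu_j .
\end{equation}
We also give the exact formulas for the exponential weight and for $H=0$; the latter case is treated in \cite{FGST} through a relaxation. The sufficiency statements hold for any number of outputs, and the gains are computed from Lyapunov equations. In particular, for a detectable plant without exponentially growing modes, a sample-and-hold observer with constant gain exists for every $T_2$ below the Nyquist interval. This is the same maximal-gap condition as in the noncausal reconstruction of band-limited signals \cite{Gro}.

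Third, we prove an upper bound that holds for all gains and assumes no form of Lyapunov function. If no $\mu_j$ contributes more than half of $\sum_j\re\mu_j$, and the intervals may vary by a factor of two, then \eqref{eq:intro} is within a factor $4.3$ of the true limit, in every dimension. The lower and upper bounds carry over to sampled-data state feedback.

Section~\ref{sec:problem} states the problem. Section~\ref{sec:elim} eliminates the timer and the gains, Section~\ref{sec:phase} derives the formulas, and Section~\ref{sec:converse} proves the upper bound. Section~\ref{sec:ex} contains examples.

\smallskip
\noindent\textbf{Notation}: We write $\He(X)=X+X\tr$, and $X\oplus Y$ for a block-diagonal matrix. Transposition never includes conjugation. The Euclidean norm and its induced norm are denoted by $|\cdot|$. For a symmetric matrix or a quadratic form, $<0$ means negative definite. A prime denotes the derivative of a function of one variable. A positive number divided by zero is $\infty$, and $\sup\emptyset=0$.

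\section{Problem Statement}\label{sec:problem}
\subsection{System Description}
The plant is
\[
\dot z=Az+B\psi(Sz)+Nw,\qquad y=Cz+\eta,
\]
where $z\in\R^{n_z}$, $y\in\R^{n_y}$, $w$ is a disturbance, $\eta$ is noise, and $\psi$ is Lipschitz with constant $\ell$. Measurements arrive at times $t_k$ such that, for some $0<T_1\leq T_2$,
\begin{equation}\label{eq:times}
0\leq t_1\leq T_2,\qquad T_1\leq t_{k+1}-t_k\leq T_2 .
\end{equation}
The observer of \cite{FGST} has a continuous estimate $\hat z$ and is given by
\begin{equation}\label{eq:obs}
\dot{\hat z}=A\hat z+B\psi(S\hat z)+L\theta,\qquad \dot\theta=H\theta,\qquad \theta(t_k^+)=y(t_k)-C\hat z(t_k).
\end{equation}
Set $\ep=z-\hat z$, $\tth=C\ep-\theta$, and $\zeta=\psi(Sz)-\psi(S\hat z)$. Let $\tau\in[0,T_2]$ be the time left until the next measurement, so that $\dot\tau=-1$.

Fix a decay rate $\lambda_t\geq0$, a performance output $C_p\ep$, and a level $\gamma>0$. Define $A_\lambda=A+\lambda_tI$ and
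\[
f=A_\lambda\ep+Nw+B\zeta,\qquad \nu=Cf-(CL+H+\lambda_tI)\theta .
\]
Between measurements, $\dot\ep+\lambda_t\ep=f-L\theta$ and $\dot{\tth}+\lambda_t\tth=\nu$.

\subsection{Certificates}
For $\chi>0$, let $q=|C_p\ep|^2-\gamma^2|w|^2+\chi(\ell^2|S\ep|^2-|\zeta|^2)$. With the function $V=\ep\tr P_1\ep+\tth\tr P_2(\tau)\tth$ we associate the quadratic form
\begin{equation}\label{eq:M}
\mathcal M_\tau=2\ep\tr P_1(f-L\theta)+q+2\tth\tr P_2(\tau)\nu-\tth\tr P_2'(\tau)\tth
\end{equation}
in the independent variables $(\ep,\tth,w,\zeta)$, or equivalently $(\ep,\theta,w,\zeta)$.

\begin{definition}
A \emph{certificate} for the gains $(L,H)$ and the interval $T_2$ consists of $P_1>0$, $\chi>0$, and a $C^1$ function $P_2$ on $[0,T_2]$ with positive definite values, such that $\mathcal M_\tau<0$ for all $\tau\in[0,T_2]$. It is \emph{exponential} if $P_2(\tau)=e^{\delta\tau}P_2(0)$ for some $\delta>0$.
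\end{definition}

In the exponential case, the matrix of \eqref{eq:M} is the matrix $\mathcal M(\tau)$ in \cite[Theorem~2]{FGST}. It is affine in $e^{\delta\tau}$, so exponential certificates are exactly the strict solutions of the two inequalities in that theorem. We use the following result.

\begin{fact}[{\cite[Theorem~1]{FGST}}]\label{fact}
Let $V=V_1(\ep)+V_2(\tth,\tau)$ be $C^1$, where $V_1$ and $V_2$ are bounded above and below by positive multiples of $|\ep|^2$ and $|\tth|^2$, respectively. Suppose that, for some $\lambda>0$, one has $\dot V\leq-2\lambda V-|C_p\ep|^2+\gamma^2|w|^2$ for all states with $\tau\in[0,T_2]$ and all $w$. Then, uniformly over \eqref{eq:times}, the error $(\ep,\tth)$ is exponentially input-to-state stable with respect to $(w,\eta)$, with decay rate $\lambda$. For $\eta\equiv0$, the $\mathcal L_2$-gain from $w$ to $C_p\ep$ is at most $\gamma$.
\end{fact}

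Since $|\zeta|\leq\ell|S\ep|$ and $[0,T_2]$ is compact, any certificate fulfills these hypotheses with some $\lambda>\lambda_t$, whatever the value of $T_1$.

Let $\Tq$ be the supremum of the values $T_2$ for which some gains have a certificate, and let $\Te$ be the same supremum for exponential certificates. Write $\Tq^0$ and $\Te^0$ when $H=0$ is imposed.

\begin{problem}
Determine $\Tq$, $\Te$, $\Tq^0$, and $\Te^0$, construct gains that approach them, and compare them with the largest interval that any gains tolerate.
\end{problem}

\section{Elimination of the Timer and of the Gains}\label{sec:elim}
\subsection{The Timer Weight}
For $c\in\R$ and $R>0$ with $c+R>0$, define
\[
\mathcal T(c,R)=\int_0^\infty\frac{ds}{c+R\cosh s},\qquad
\mathcal T_{\mathrm e}(c,R)=\max_{s>0}\frac{s}{c+R\cosh s}.
\]
Both are set to $\infty$ if $c+R\leq0$. For $c\geq0$, $\mathcal T$ is the bound of Carnevale, Teel, and Ne\v{s}i\'c \cite{CTN,NTC}, whose Riccati-type weight we use below. Notice that $\mathcal T$ is the area under a curve, while $\mathcal T_{\mathrm e}$ is the area of the largest rectangle inscribed under it. When $|c|<R$, we use the coordinates
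\begin{equation}\label{eq:polar}
c=-R\cos\phi,\qquad \Omega=R\sin\phi,\qquad \phi\in(0,\pi),\quad\Omega>0 .
\end{equation}
Finally, let
\[
\mathcal E(\phi)=\max_{s>0}\frac{s\sin\phi}{\cosh s-\cos\phi}\quad(0<\phi<\pi),\qquad \mathcal E(0)=1 .
\]

\begin{lemma}\label{lem:scalar}
The following hold.
\begin{itemize}
\item[$(i)$] The inequality
\begin{equation}\label{eq:beta}
\beta'>2(c+R\cosh\beta)
\end{equation}
has a $C^1$ solution on $[0,T_2]$ if and only if $T_2<\mathcal T(c,R)$. It has an affine solution with positive slope if and only if $T_2<\mathcal T_{\mathrm e}(c,R)$.
\item[$(ii)$] $\mathcal T_{\mathrm e}\leq\mathcal T\leq\pi\mathcal T_{\mathrm e}$.
\item[$(iii)$] In the coordinates \eqref{eq:polar}, $\mathcal T=(\pi-\phi)/\Omega$ and $\mathcal T_{\mathrm e}=\mathcal E(\phi)/\Omega$. The function $\mathcal E$ is continuous and decreasing on $[0,\pi)$.
\end{itemize}
\end{lemma}
\begin{proof}
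Write $g(s)=c+R\cosh s$.

$(i)$ An affine function with slope $2s/T_2>0$ has $\max|\beta|\geq s$ on $[0,T_2]$, with equality if $\beta(T_2/2)=0$. Hence, an affine solution with positive slope exists if and only if $s>T_2g(s)$ for some $s>0$. If $c+R\leq0$, this holds for small $s$, which proves both claims. If $c+R>0$, it is equivalent to $T_2<\mathcal T_{\mathrm e}$. In that case, any $C^1$ solution gives $T_2<\int_{\R}ds/(2g(s))=\mathcal T$. Conversely, for $1<r<\mathcal T/T_2$, the solution of $\beta'=2rg(\beta)$ with $\beta(T_2/2)=0$ exists on $[0,T_2]$.

$(ii)$ The first inequality follows from $(i)$. For the second, let $c+R>0$ and let $s_0$ maximize $s/g(s)$, so that $g(s_0)=s_0g'(s_0)$. The power series of $\cosh$ shows that $g$ is a convex function of $s^2$. Therefore
\[
g(s)\geq g(s_0)+\frac{g'(s_0)}{2s_0}(s^2-s_0^2)=\frac{g(s_0)}2\Big(1+\frac{s^2}{s_0^2}\Big).
\]
Integrating the reciprocals gives $\mathcal T\leq\pi s_0/g(s_0)$.

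$(iii)$ The formulas follow from the definitions and from $\int_0^\infty ds/(\cosh s-\cos\phi)=(\pi-\phi)/\sin\phi$. The maximizer in $\mathcal E(\phi)$ solves $\cos\phi=\cosh s-s\sinh s$. The right-hand side has derivative $-s\cosh s<0$, so the maximizer is unique and smooth in $\phi$. Thus, $\mathcal E'(\phi)$ has the sign of
\[
\cos\phi\cosh s-1=\sinh s\,(\sinh s-s\cosh s)<0 .
\]
As $\phi\to0$, one has $s/\phi\to1$, and so $\mathcal E(\phi)=\sin\phi/\sinh s\to1$.
\end{proof}

The next lemma replaces the family of inequalities indexed by $\tau$ with a single one. Its exponential case is close to Petersen's lemma \cite{Pet}.

\begin{lemma}\label{lem:timer}
Let $F$ be a quadratic form on $\R^n$, and let $a,b\colon\R^n\to\R^{n_y}$ be linear. Consider the following statements.
\begin{itemize}
\item[$(I)$] There is a $C^1$ function $p\colon[0,T_2]\to(0,\infty)$ such that $F+2p(\tau)a\tr b-p'(\tau)|a|^2<0$ for all $\tau$.
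\item[$(II)$] There are $\kappa,R>0$ and $c\in\R$ such that $T_2<\mathcal T(c,R)$ and $F+\kappa(|b-ca|^2-R^2|a|^2)<0$.
\end{itemize}
Then $(II)$ implies $(I)$, and the two are equivalent if $n_y=1$. The same holds when $p$ is restricted to the form $p(0)e^{\delta\tau}$ with $\delta>0$, and $\mathcal T$ is replaced by $\mathcal T_{\mathrm e}$.
\end{lemma}
\begin{proof}
Under the substitution $p=\kappa Re^\beta$, inequality \eqref{eq:beta} becomes
\begin{equation}\label{eq:ric}
p'>2cp+p^2/\kappa+\kappa R^2,
\end{equation}
and affine functions $\beta$ correspond to exponential functions $p$. Assume $(II)$, and take a solution of \eqref{eq:ric} from Lemma~\ref{lem:scalar}. Then $(I)$ follows from
\[
2pa\tr b-p'|a|^2\leq\kappa|b-ca|^2+(p^2/\kappa+2cp-p')|a|^2\leq\kappa(|b-ca|^2-R^2|a|^2).
\]

Now assume $(I)$ and $n_y=1$. Then $F$ is negative definite on $\ker a$. We first dispose of two degenerate cases. If $F<0$, which includes the case $a=0$, take $c=-R$ and $\kappa$ small. If $b=ca$ for some $c$, take $R$ so small that $\mathcal T_{\mathrm e}(c,R)>T_2$, and then take $\kappa$ large.

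In the remaining case, $a$ and $b$ are linearly independent and $F$ is not negative definite. By compactness, $(I)$ also holds for $F_1(x)=F(x)+\rho|x|^2$ with $\rho>0$ small. Since $F_1$ is negative definite on $\ker a$, the maximum
\[
\bar F(u,v)=\max\{F_1(x)\colon a(x)=u,\ b(x)=v\}
\]
is attained at a point that depends linearly on $(u,v)$. Thus, $\bar F$ is a quadratic form, and $\kappa=-\bar F(0,1)$ is positive. Completing the square gives $\bar F=-\kappa((v-cu)^2-ru^2)$ for some $c,r\in\R$. From $F_1\leq\bar F(a,b)$ we get
\[
F+\kappa((b-ca)^2-ra^2)<0 .
\]
As $F$ is not negative definite, $r=R^2$ for some $R>0$. Evaluating $(I)$ for $F_1$ at the maximizer associated with $(u,v)=(1,c+p(\tau)/\kappa)$ yields \eqref{eq:ric}. Lemma~\ref{lem:scalar}$(i)$ then gives $T_2<\mathcal T(c,R)$, or $T_2<\mathcal T_{\mathrm e}(c,R)$ if $p$ is exponential.
\end{proof}

\begin{corollary}\label{cor:pi}
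Let $n_y=1$. Gains that have a certificate for $T_2$ have an exponential certificate for $T_2/\pi$. In particular, $\Te\leq\Tq\leq\pi\Te$.
\end{corollary}
\begin{proof}
Apply Lemma~\ref{lem:timer} with
\begin{equation}\label{eq:Fab}
F=2\ep\tr P_1(f-L\theta)+q,\qquad a=\tth,\qquad b=\nu
\end{equation}
to obtain $(II)$. By Lemma~\ref{lem:scalar}$(ii)$, $T_2/\pi<\mathcal T_{\mathrm e}(c,R)$. Hence, the exponential version of $(I)$ holds on $[0,T_2/\pi]$.
\end{proof}

\subsection{The Gains}
For $P>0$, $\chi,\kappa,R>0$, and $c\in\R$, consider the following condition on a quadratic form in $(\ep,w,\zeta)$:
\begin{equation}\label{eq:free}
\mathcal N:=2\ep\tr Pf+q+\kappa\big(|C(f-c\ep)|^2-R^2|C\ep|^2\big)<0 .
\end{equation}
For fixed $(c,R)$, this is a linear matrix inequality in $(P,\chi,\kappa)$.

\begin{theorem}\label{thm:gains}
If \eqref{eq:free} holds, then the gains
\begin{equation}\label{eq:gains}
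L=\kappa R^2P^{-1}C\tr,\qquad H=(c-\lambda_t)I-CL
\end{equation}
have a certificate for each $T_2<\mathcal T(c,R)$, and an exponential one for each $T_2<\mathcal T_{\mathrm e}(c,R)$. Conversely, let $n_y=1$. If some gains have a certificate for $T_2$, then \eqref{eq:free} has a solution with $T_2<\mathcal T(c,R)$. If the certificate is exponential, it has one with $T_2<\mathcal T_{\mathrm e}(c,R)$.
\end{theorem}
\begin{proof}
With the gains \eqref{eq:gains}, one has $\nu=Cf-c\theta$, so $\nu-c\tth=C(f-c\ep)$. Taking $P_1=P$ in \eqref{eq:Fab} gives
\[
F+\kappa(|\nu-c\tth|^2-R^2|\tth|^2)
=\mathcal N+\kappa R^2\big(|C\ep|^2-2\theta\tr C\ep-|C\ep-\theta|^2\big)
=\mathcal N-\kappa R^2|\theta|^2 .
\]
This form is negative definite, and Lemma~\ref{lem:timer} provides the certificates, with $P_2=pI$.

For the converse, restrict \eqref{eq:M} to the subspace $\theta=0$. There the gains disappear, and we obtain $(I)$ with $F=2\ep\tr P_1f+q$, $a=C\ep$, and $b=Cf$. Statement $(II)$ is then \eqref{eq:free} with $P=P_1$.
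\end{proof}

\begin{remark}
Injection dynamics in which $H+CL$ is a multiple of the identity were proposed in \cite[Theorem~2.2]{KAG}, along with a bound on a term of the form $|C(f-c\ep)|$. Theorem~\ref{thm:gains} identifies the gain $L$ that goes with them and shows that, for one output, this choice is lossless.
\end{remark}

\section{The Phase Formula for Linear Plants}\label{sec:phase}
From now on, $\psi\equiv0$, the pair $(A_\lambda,C)$ is detectable, and $\gamma$ is not prescribed. We therefore drop $w$, $\zeta$, and $q$ from \eqref{eq:M}. This is equivalent to requiring a certificate for some $\gamma$. Indeed, scaling $V$ absorbs the term $|C_p\ep|^2$, and a large $\gamma$ then absorbs the terms in $w$. For the other direction, set $w=0$.

For a real square matrix $X$, let $\Lambda(X)$ be the multiset of the roots of its minimal polynomial that lie in the closed right half-plane. If $(X,Y)$ is detectable and $Y$ has one row, these are simply the eigenvalues in that half-plane, with algebraic multiplicity. For a finite multiset $\Lambda$ in that half-plane, closed under conjugation, define
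\[
h=\sum_{\mu\in\Lambda}\re\mu,\qquad \omega=\max_{\mu\in\Lambda}\im\mu,\qquad
\Theta_\Lambda(\Omega)=2\sum_{\mu\in\Lambda}\arctan\frac{\re\mu}{\Omega-\im\mu}\quad(\Omega>\omega),
\]
with $\omega=0$ if $\Lambda$ is empty. Let
\begin{equation}\label{eq:Gamma}
\Gamma(\Lambda)=\sup_\Omega\frac{\pi-\Theta_\Lambda(\Omega)}{\Omega},\qquad
\Gamma_{\mathrm e}(\Lambda)=\sup_\Omega\frac{\mathcal E(\Theta_\Lambda(\Omega))}{\Omega},
\end{equation}
where the suprema are over all $\Omega>\omega$ with $\Theta_\Lambda(\Omega)<\pi$.

\subsection{Free Injection Dynamics}
After division by $\kappa$, condition \eqref{eq:free} is the case $(X,Y)=(A_\lambda,C)$ of
\begin{equation}\label{eq:lmi}
\He(PX)+(X-cI)\tr Y\tr Y(X-cI)-R^2Y\tr Y<0 .
\end{equation}
We solve this inequality with the help of Lemma~\ref{lem:markov} in the Appendix.

\begin{proposition}\label{prop:lmi}
Let $\Lambda=\Lambda(X)$, and consider the condition
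\begin{equation}\label{eq:phase}
|c|<R,\qquad \Omega>\omega,\qquad \Theta_\Lambda(\Omega)<\phi,
\end{equation}
with $(\Omega,\phi)$ as in \eqref{eq:polar}.
\begin{itemize}
\item[$(i)$] If $(X,Y)$ is detectable and \eqref{eq:phase} holds, then \eqref{eq:lmi} has a solution $P>0$.
\item[$(ii)$] If \eqref{eq:lmi} has a solution $P>0$, then $(X,Y)$ is detectable. If, in addition, $Y$ has one row and $\Lambda$ has at least two elements, then \eqref{eq:phase} holds.
\end{itemize}
\end{proposition}
\begin{proof}
Choose coordinates in which $X=X_u\oplus X_s$ and $Y=(Y_u\ \ Y_s)$, where $X_s$ is Hurwitz and the spectrum of $X_u$ lies in the closed right half-plane. For $\rho>0$ and a vector $v$, put $y_v(t)=Y_ue^{(X_u+\rho I)t}v$. Each component of $y_v$ belongs to the space $\mathcal Y(\Lambda+\rho)$ defined in the Appendix.

$(i)$ For small $\rho$, condition \eqref{eq:phase} also holds for the data $(\Lambda+\rho,c+\rho,R)$. Define $W$ and $P_u$ by
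\begin{equation}\label{eq:lyap}
\He\big(W(X_u+\rho I)\big)=Y_u\tr Y_u,\qquad P_u=R^2W-(X_u-cI)\tr W(X_u-cI).
\end{equation}
Since $v\tr Wv=\int_{-\infty}^0|y_v|^2dt$, one has
\[
v\tr P_uv=\int_{-\infty}^0\big(R^2|y_v|^2-|\dot y_v-(c+\rho)y_v|^2\big)dt .
\]
The pair $(X_u,Y_u)$ is observable, so Lemma~\ref{lem:markov}, applied to each component, gives $P_u>0$. By \eqref{eq:lyap}, the left-hand side of \eqref{eq:lmi} for $(X_u,Y_u,P_u)$ equals $-2\rho P_u$. Let $\He(P_sX_s)=-I$ and $P=P_u\oplus rP_s$. The number $r$ enters \eqref{eq:lmi} only through a term $-rI$ in the second diagonal block. Hence, \eqref{eq:lmi} holds for large $r$.

$(ii)$ If $Xv=\mu v$ and $Yv=0$ with $v\neq0$, then \eqref{eq:lmi} gives $2(\re\mu)\bar v\tr Pv<0$. This proves detectability. The first diagonal block of \eqref{eq:lmi} is the same inequality for $(X_u,Y_u)$ and the first diagonal block $P_{11}$ of $P$. It remains valid when $X_u$ is replaced by $X_u+\rho I$, with $\rho>0$ small. Integrating it along $e^{(X_u+\rho I)t}v$ gives
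\[
v\tr P_{11}v+\int_{-\infty}^0\big((\dot y_v-cy_v)^2-R^2y_v^2\big)dt<0\qquad(v\neq0).
\]
By observability, the functions $y_v$ exhaust $\mathcal Y(\Lambda+\rho)$. Lemma~\ref{lem:markov} then yields $|c|<R$, $\Omega>\omega$, and $\Theta_\Lambda(\Omega)\leq\Theta_{\Lambda+\rho}(\Omega)<\phi$.
\end{proof}

In the rest of the main text, $\Lambda=\Lambda(A_\lambda)$, and $h$ and $\omega$ refer to this multiset.

\begin{theorem}\label{thm:phase}
Some gains have a certificate for each $T_2<\Gamma(\Lambda)$, and some gains have an exponential certificate for each $T_2<\Gamma_{\mathrm e}(\Lambda)$. If $n_y=1$ and $\Lambda$ has at least two elements, these conditions are also necessary, so that
\[
\Tq=\Gamma(\Lambda),\qquad \Te=\Gamma_{\mathrm e}(\Lambda).
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:scalar}$(iii)$, $T_2<\Gamma(\Lambda)$ holds if and only if $T_2<\mathcal T(c,R)$ for some $(c,R)$ satisfying \eqref{eq:phase}. Since $\mathcal E$ is continuous and decreasing, the same is true for $\Gamma_{\mathrm e}$ and $\mathcal T_{\mathrm e}$. Both claims now follow from Theorem~\ref{thm:gains} and Proposition~\ref{prop:lmi}.
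\end{proof}

\begin{remark}
The design requires no semidefinite programming. One selects $(\Omega,\phi)$ from \eqref{eq:Gamma} and \eqref{eq:phase}, builds $P$ as in \eqref{eq:lyap}, and applies \eqref{eq:gains} with $\kappa=1$. The necessity statement also bounds the nonstrict inequalities of \cite{FGST}, because $\mathcal M_\tau\leq0$ at a rate $\lambda_t>0$ implies $\mathcal M_\tau<0$ at every smaller rate.
\end{remark}

\subsection{Sample-and-Hold Injection}
The constraint $H=0$ ties $\nu$ to $L$, and \eqref{eq:gains} is no longer available. We treat the hold as an additional mode of the plant. Let $\Lambda_0$ be $\Lambda$ with one more element, equal to $\lambda_t$.

\begin{theorem}\label{thm:zoh}
Theorem~\ref{thm:phase} remains true under the constraint $H=0$ if $\Gamma(\Lambda)$ and $\Gamma_{\mathrm e}(\Lambda)$ are replaced by $\Gamma(\Lambda_0)$ and $\Gamma_{\mathrm e}(\Lambda_0)$. In particular, if $n_y=1$ and $\Lambda$ has at least two elements, then $\Tq^0=\Gamma(\Lambda_0)$ and $\Te^0=\Gamma_{\mathrm e}(\Lambda_0)$.
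\end{theorem}
\begin{proof}
Let $x=(\ep,\theta)$ and
\[
X_L=\begin{pmatrix}A_\lambda&-L\\0&\lambda_tI\end{pmatrix},\qquad Y=\begin{pmatrix}C&-I\end{pmatrix}.
\]
For $H=0$, the data in \eqref{eq:Fab} are $F=2x\tr(P_1\oplus0)X_Lx$, $a=Yx$, and $b=YX_Lx$. Up to a scaling of $P_1$, the inequality in $(II)$ is therefore \eqref{eq:lmi} for $(X_L,Y)$ with $P=P_1\oplus0$. As in the proof of Theorem~\ref{thm:phase}, it suffices to relate its solvability in $(L,P_1)$ to condition \eqref{eq:phase} for $\Lambda_0$.

We begin with necessity. Adding a small multiple of the identity to $P_1\oplus0$ gives a positive definite solution of \eqref{eq:lmi}. By Proposition~\ref{prop:lmi}$(ii)$, the single-output pair $(X_L,Y)$ is detectable. Hence $\Lambda(X_L)=\Lambda_0$, and \eqref{eq:phase} holds for $\Lambda_0$.

For sufficiency, assume \eqref{eq:phase} for $\Lambda_0$, and choose $L_0$ such that $A_\lambda-L_0C$ is Hurwitz. If $x$ is an eigenvector of $X_{L_0}$ with $Yx=0$, then $\ep$ is an eigenvector of $A_\lambda-L_0C$ with the same eigenvalue. Thus, $(X_{L_0},Y)$ is detectable. The minimal polynomial of $X_{L_0}$ divides $(s-\lambda_t)$ times that of $A_\lambda$, so $\Lambda(X_{L_0})\subset\Lambda_0$. Proposition~\ref{prop:lmi}$(i)$ therefore gives a solution $P>0$ of \eqref{eq:lmi} for $(X_{L_0},Y)$. Complete the square:
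\[
x\tr Px=(\ep+K\theta)\tr P_1(\ep+K\theta)+\theta\tr\Sigma\theta,\qquad P_1>0,\quad\Sigma>0 .
\]
The last term contributes $2\lambda_t\theta\tr\Sigma\theta\geq0$ to \eqref{eq:lmi}, so it can be deleted. After multiplying $K$ by a number close to one, we may also assume that $I+CK$ is invertible. Define
\[
J=\begin{pmatrix}I&K\\0&I+CK\end{pmatrix},\qquad L=(L_0+AK)(I+CK)^{-1}.
\]
Then $J\tr(P_1\oplus0)J$ solves \eqref{eq:lmi} for $(X_{L_0},Y)$. Direct multiplication gives $YJ=Y$ and $JX_{L_0}=X_LJ$. A congruence with $J^{-1}$ now shows that $P_1\oplus0$ solves \eqref{eq:lmi} for $(X_L,Y)$.
\end{proof}

For the plants covered by the equalities, the hold thus adds exactly $2\arctan(\lambda_t/\Omega)$ to the left-hand side of \eqref{eq:intro}. When only exponential convergence is required, the freedom in $H$ does not enlarge the certifiable interval.

\begin{corollary}\label{cor:nyq}
For any number of outputs, some gains have a certificate whenever
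\begin{equation}\label{eq:simple}
\omega T_2+\sqrt{8hT_2}<\pi .
\end{equation}
One can take $H=0$ if \eqref{eq:simple} holds with $h+\lambda_t$ in place of $h$. If $n_y=1$, $h=0$, and $\omega>0$, then $\Tq=\pi/\omega$ and $\Te=1/\omega$, so the constant in Corollary~\ref{cor:pi} is sharp.
\end{corollary}
\begin{proof}
Using $\arctan x\leq x$ for $x\geq0$ and pairing conjugate elements, we get
\begin{equation}\label{eq:Thbound}
\Theta_\Lambda(\Omega)\leq\frac{2h\Omega}{\Omega^2-\omega^2}\leq\frac{2h}{\Omega-\omega}.
\end{equation}
If $h>0$, the choice $\Omega=\omega+\sqrt{2h/T_2}$ gives $\Omega T_2+\Theta_\Lambda(\Omega)\leq\omega T_2+\sqrt{8hT_2}$. If $h=0$, then $\Theta_\Lambda=0$, and we let $\Omega\downarrow\omega$ in \eqref{eq:Gamma}. The same argument applies to $\Lambda_0$.
\end{proof}

\section{A Limit for All Gains}\label{sec:converse}
We now bound what the observer can do, with or without a certificate. For $w\equiv0$ and $\eta\equiv0$, the weighted error $e^{\lambda_tt}\ep(t)$ is multiplied, over a sampling interval of length $T$, by
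\[
\Phi(T)=e^{\lambda_tT}\Big(e^{AT}-\int_0^Te^{A(T-s)}Le^{Hs}ds\,C\Big).
\]
Call $T_2$ \emph{tolerable} if, for some gains, the products of the matrices $\Phi(T)$, $T\in[T_2/2,T_2]$, decay exponentially in their length, uniformly in the choice of factors. This is necessary for uniform convergence at a rate above $\lambda_t$ whenever $T_1\leq T_2/2$. Let $T^\star$ be the supremum of the tolerable values. By Fact~\ref{fact}, $\Tq\leq T^\star$.

The proof below averages over sampling sequences and then estimates a determinant. This idea comes from mean-square limitations for lossy channels \cite{Elia}. Those results allow arbitrarily long gaps, whereas only two interval lengths are used here.

\begin{theorem}\label{thm:converse}
Let $n_y=1$, let $\Lambda$ have at least two elements, and set $\sigma=\max_{\mu\in\Lambda}\re\mu$. Every tolerable $T_2$ satisfies
\begin{equation}\label{eq:conv}
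\omega T_2<\pi,\qquad e^{hT_2}\leq\max\Big\{75,\ \frac{25}{3}e^{\sigma T_2}\Big\}.
\end{equation}
If $\sigma\leq h/2$, then
\begin{equation}\label{eq:sandwich}
\Gamma(\Lambda)\leq T^\star\leq\min\Big\{\frac\pi\omega,\frac{\ln75}{h}\Big\}\leq4.3\,\Gamma(\Lambda).
\end{equation}
If $h=0$, then $T^\star=\Gamma(\Lambda)=\pi/\omega$.
\end{theorem}
\begin{proof}
The only property of $\Phi$ that we use for the upper bounds is
\begin{equation}\label{eq:kernel}
\Phi(T)v=e^{A_\lambda T}v\qquad\text{for all }v\in\ker C .
\end{equation}
Suppose that $\omega T_2\geq\pi$. Then $[T_2/2,T_2]$ contains a positive integer multiple $T$ of $\pi/\omega$. On a real invariant plane associated with $\alpha\pm i\omega\in\Lambda$, the map $e^{A_\lambda T}$ equals $\pm e^{\alpha T}I$. This plane contains a nonzero vector of $\ker C$, so $\Phi(T)$ has an eigenvalue of modulus at least one. This is a contradiction. We prove the second inequality in \eqref{eq:conv} in three steps.

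\emph{Step 1: an averaged Lyapunov function.} Let $\Phi_1=\Phi(T_2/2)$ and $\Phi_2=\Phi(T_2)$. Define $P=\sum_{j\geq0}2^{-j}\sum_\Pi\Pi\tr\Pi$, where the inner sum runs over the $2^j$ products of $j$ factors from $\{\Phi_1,\Phi_2\}$. The series converges, $P\geq I$, and
\[
\Phi_1\tr P\Phi_1+\Phi_2\tr P\Phi_2=2(P-I).
\]
Let $\mathcal U$ be the invariant subspace of $A_\lambda$ associated with $\Lambda$, and let $D$ be the restriction of $e^{A_\lambda T_2/2}$ to $\mathcal U$. Then $(\det D)^2=e^{hT_2}$, and the spectral radius of $D$ is $\varrho=e^{\sigma T_2/2}$. Choose $P$-orthonormal coordinates $(u,\xi)$ on $\mathcal U$, with $u$ scalar, in which $\mathcal U\cap\ker C=\{u=0\}$. Write
\[
D=\begin{pmatrix}g&a\\b&M\end{pmatrix},\qquad M_2=M^2+ba,
\]
so that $M_2$ is the lower right block of $D^2$. By \eqref{eq:kernel}, $|Dv|^2+|D^2v|^2<2|v|^2$ for $v=(0,\xi)\neq0$. In particular,
\begin{equation}\label{eq:MM}
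|M\xi|^2+|M_2\xi|^2<2|\xi|^2\qquad(\xi\neq0).
\end{equation}
Hence $|M|\leq\sqrt2$. Also, $|ba\xi|\leq|M_2\xi|+\sqrt2|M\xi|\leq\sqrt6|\xi|$, so $|a||b|\leq\sqrt6$. Finally, $b\neq0$. Otherwise $M_2=M^2$, the eigenvalues of $M$ are eigenvalues of $D$ and have modulus at least one, and a complex eigenvector of $M$ contradicts \eqref{eq:MM}.

\emph{Step 2: a bound on the determinant.} For $v=(u,\xi_0)$, let $\xi_j$ be the second component of $D^jv$. Thus,
\[
\xi_1=M\xi_0+bu,\qquad \xi_2=M_2\xi_0+(gI+M)bu .
\]
Since $b\neq0$, the form $Q(v)=2|\xi_0|^2+|\xi_1|^2$ is positive definite. Moreover, $Q(Dv)=2|\xi_1|^2+|\xi_2|^2$. By \eqref{eq:MM}, $Q(Dv)\leq Q(v)$ on the hyperplane $u=0$. Therefore, with respect to $Q$, at most one singular value of $D$ exceeds one, and $(\det D)^2\leq\max_{v\neq0}Q(Dv)/Q(v)$.

Put $G=|g|+\sqrt2$. Using $bu=\xi_1-M\xi_0$, the Cauchy--Schwarz inequality, and \eqref{eq:MM}, we get
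\[
|\xi_2|^2\leq\big(|M_2\xi_0|+G|M\xi_0|+G|\xi_1|\big)^2\leq(1+2G^2)Q(v).
\]
Together with $|\xi_1|^2\leq Q(v)$, this gives
\begin{equation}\label{eq:det}
e^{hT_2}\leq3+2G^2 .
\end{equation}

\emph{Step 3: a bound on $G$.} Let $r=3-\sqrt2$, so that $r^2>\sqrt6$. For real $s$ with $|s|\geq3$, one has $|a(sI-M)^{-1}b|\leq\sqrt6/r<r$. Suppose that $G\geq6$. Every $s\in[g-r,g+r]$ then satisfies $|s|\geq G-3\geq3$. The function
\[
\frac{\det(sI-D)}{\det(sI-M)}=s-g-a(sI-M)^{-1}b
\]
is continuous on this interval and has opposite signs at its endpoints. Hence, $D$ has an eigenvalue there, and $\varrho\geq G-3$. In all cases, therefore, $G\leq2\max\{3,\varrho\}$. Substitution in \eqref{eq:det} gives $e^{hT_2}\leq\frac{25}3\max\{9,\varrho^2\}$, which proves \eqref{eq:conv}.

Now let $\sigma\leq h/2$. Since $(25/3)^2<75$, inequality \eqref{eq:conv} implies $hT_2\leq\ln75$. Let $\bar T$ be the minimum in \eqref{eq:sandwich}; we have shown that $\Gamma(\Lambda)=\Tq\leq T^\star\leq\bar T$. If $h=0$, then $\Gamma(\Lambda)=\pi/\omega=\bar T$. Otherwise $\bar T$ is finite, and the choice $\Omega=8/\bar T$ in \eqref{eq:Gamma} and \eqref{eq:Thbound} gives
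\[
\Gamma(\Lambda)\geq\frac\pi\Omega-\frac{2h}{\Omega^2-\omega^2}
\geq\Big(\frac\pi8-\frac{2\ln75}{64-\pi^2}\Big)\bar T>0.233\,\bar T>\frac{\bar T}{4.3}.\qedhere
\]
\end{proof}

\begin{remark}
The condition $\sigma\leq h/2$ fails only when one simple real eigenvalue outweighs all the others together. When it holds, Theorem~\ref{thm:converse} and Corollary~\ref{cor:pi} give $T^\star\leq14\,\Te$. This is a dimension-free guarantee for the matrix inequalities of \cite{FGST} themselves.
\end{remark}

\begin{remark}
The upper bounds apply to every observer whose error, evaluated just before each measurement, is multiplied by $e^{AT}-K(T)C$ over an interval of length $T$, for any function $K$. This includes the observers in \cite{F16,FS}. It does not include gains that depend on earlier intervals, as in the Kalman filter or in \cite{STZ}.
\end{remark}

\begin{corollary}\label{cor:sf}
Consider $\dot x=Ax+B_uu$ with $(A,B_u)$ stabilizable and $u(t)=-Kx(t_k)$ on $[t_k,t_{k+1})$. Let $\Lambda=\Lambda(A)$.
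\begin{itemize}
\item[$(i)$] If $T_2<\Gamma(\Lambda)$, and in particular if \eqref{eq:simple} holds, there is a gain $K$ that, for every $T_1\in(0,T_2]$, gives exponential stability uniformly over \eqref{eq:times}.
\item[$(ii)$] Suppose that $u$ is scalar, $\Lambda$ has at least two elements, and $\sigma\leq h/2$. If $T_2>4.3\,\Gamma(\Lambda)$ and $T_1\leq T_2/2$, no gain $K$ gives such stability.
\end{itemize}
\end{corollary}
\begin{proof}
Let $\Psi(T)=\int_0^Te^{As}ds$ and $A_K=A-B_uK$. The closed-loop transition matrix is $\Phi_c(T)=I+\Psi(T)A_K$. For the plant $(A\tr,B_u\tr)$ with $L=K\tr$, $H=0$, and $\lambda_t=0$, one has $\Phi(T)\tr=I+A_K\Psi(T)$. If $A_K$ is singular, both matrices have the eigenvalue one. Otherwise, $\Phi_c(T)=A_K^{-1}\Phi(T)\tr A_K$. Hence, the products of one family decay uniformly if and only if those of the other do. Since $\Gamma(\Lambda_0)=\Gamma(\Lambda)$ for $\lambda_t=0$, Theorems~\ref{thm:zoh} and~\ref{thm:converse} give the result.
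\end{proof}

\section{Examples}\label{sec:ex}
The approximate values below are rounded evaluations of the formulas above.

\begin{example}
The oscillator in \cite[Example~1]{FGST}, with $\lambda_t=0.05$, has $\Lambda=\{0.05\pm2i\}$. Theorems~\ref{thm:phase} and~\ref{thm:zoh} give
\[
\Te^0\approx0.432,\qquad \Te\approx0.435,\qquad \Tq^0\approx1.19,\qquad \Tq\approx1.21,
\]
while $T^\star\leq\pi/2$. The design with $T_2=0.41$ reported there is thus close to the best that the exponential weight allows. Most of the gap to $\pi/2$ is caused by that weight, and very little of the certified interval depends on the freedom in $H$.
\end{example}

\begin{example}\label{ex:unit}
Take the unit oscillator of \cite{KAG}, with $A=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$, $C=(1\ \ 0)$, and $\lambda_t=0$. Here $\Te=1$ and $\Tq^0=\Tq=T^\star=\pi$. For a concrete design, let
\[
c=-20,\qquad R^2=401.04,\qquad P=\begin{pmatrix}20&-0.51\\-0.51&40\end{pmatrix}.
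\]
The left-hand side of \eqref{eq:lmi} equals $-0.02I$, and $\mathcal T(c,R)>3.03$. The gains \eqref{eq:gains} with $\kappa=1$, namely $L\approx(20.06\ \ 0.256)\tr$ and $H\approx-40.06$, therefore give convergence for $T_2=3.03$ and any $T_1$.
\end{example}

\begin{example}
We check three restrictions in the results, always with $\lambda_t=0$.

\emph{The constant $8$ in \eqref{eq:simple}.} Let $n_y=1$, and let $\Lambda$ consist of $m\geq2$ copies of $h/m>0$. The substitution $x=m\arctan(h/(m\Omega))$ gives $h\Tq=\sup_{0<x<\pi/2}m\tan(x/m)(\pi-2x)$. This tends to $\pi^2/8$ as $m\to\infty$, so the constant cannot be lowered in Corollary~\ref{cor:nyq}.

\emph{The assumption $\sigma\leq h/2$ in \eqref{eq:sandwich}.} For $A=0\oplus1$ and $C=(1\ \ 1)$, one has $\Gamma(\Lambda)=\sup_\Omega2\arctan(\Omega)/\Omega=2$. Given any $T_2$, take $K=(-e^{-T_2}\ \ 1+e^{-T_2})\tr$, $H=-1$, and $L=(A+I)K$. Then $\Phi(T)=e^{AT}(I-KC)+e^{-T}KC$. In the basis $K$, $(1\ \ {-1})\tr$, this matrix is triangular, with diagonal entries $e^{-T}$ and $1-e^{-T_2}(e^T-1)$. Both lie in $(0,1)$ for $0<T\leq T_2$. Hence $T^\star=\infty$.

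\emph{The assumption $n_y=1$ in Corollary~\ref{cor:pi}.} Append to Example~\ref{ex:unit} a separately measured state with $\dot z_3=\alpha z_3$, where $\alpha>0$. This scalar plant satisfies \eqref{eq:lmi} with $c=\alpha$, any $R>0$, and $P$ small. A block-diagonal design therefore gives $\Tq\geq\pi$. Now restrict an exponential certificate to $\theta=0$. The third coordinate gives $\delta>2\alpha$. The first two give
\[
\begin{pmatrix}r-\delta p(\tau)&p(\tau)+d\\p(\tau)+d&-r\end{pmatrix}<0,\qquad p(\tau)=p(0)e^{\delta\tau},
\]
for some constants $r$ and $d$. Thus $0<r<\delta p(0)$ and $|p(\tau)+d|<\delta\sqrt{p(0)p(T_2)}$. Comparing $\tau=0$ with $\tau=T_2$ yields $\sinh(\delta T_2/2)<\delta$. Hence $\Te\to0$ as $\alpha\to\infty$.
\end{example}

\section{Conclusion}
For single-output linear plants with at least two modes to be corrected, the feasibility threshold of the conditions for observers with intersample injection was computed exactly from the eigenvalues. The exponential timer weight costs at most a factor $\pi$, and the hold costs one additional eigenvalue. If no real eigenvalue dominates and the intervals may vary by a factor of two, the form of the Lyapunov function costs at most a factor $4.3$. We do not claim that this last constant is optimal. For several outputs, the formulas are only sufficient, and the exact thresholds remain open.

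\appendix
For a nonempty multiset $\Lambda$ in the open right half-plane, closed under conjugation, let $\mathcal Y(\Lambda)$ be the space of real solutions of $\prod_{\mu\in\Lambda}(\frac d{dt}-\mu)y=0$. The following is an $\mathcal L_2$ Markov inequality for exponential sums, of the kind studied in \cite{BEZ}. Reducing such a norm computation to an equation for the phase of a Blaschke product is a classical device in $\mathcal H_\infty$ control \cite{FOT}. We give a direct proof of the version needed here.

\begin{lemma}\label{lem:markov}
Let $\Lambda$ be as above, with $m$ elements, and consider the property
\begin{equation}\label{eq:markov}
\int_{-\infty}^0(\dot y-cy)^2dt<R^2\int_{-\infty}^0y^2dt\qquad\text{for all }y\in\mathcal Y(\Lambda)\setminus\{0\}.
\end{equation}
If $|c|<R$, it holds if and only if $\Omega>\omega$ and $\Theta_\Lambda(\Omega)<\phi$, with $(\Omega,\phi)$ as in \eqref{eq:polar}. If $|c|\geq R$ and $m\geq2$, it fails.
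\end{lemma}
\begin{proof}
Fix a basis of $\mathcal Y(\Lambda)$ that is orthonormal in $\mathcal L_2(-\infty,0)$. Let $X$ represent differentiation, and let the row $Y$ represent evaluation at zero. The spectrum of $X$ is $\Lambda$, and integration by parts gives $X+X\tr=Y\tr Y$. Hence, \eqref{eq:markov} states that
\[
Z=(R^2-c^2)I-X\tr X+cY\tr Y>0 .
\]
If $|c|\geq R$ and $m\geq2$, this fails on $\ker Y\neq\{0\}$.

Let $|c|<R$, and put $U=X+i\Omega I$. Since $U\tr U=X\tr X+i\Omega Y\tr Y-\Omega^2I$, we have
\[
Z=\Omega^2I-X\tr X-\Omega\cot\phi\,Y\tr Y=-U\tr U+\Omega(i-\cot\phi)Y\tr Y .
\]
With $v=(U\tr)^{-1}Y\tr$, it follows that
\begin{equation}\label{eq:detZ}
\det Z=(-1)^m(\det U)^2\big(1-(i-\cot\phi)\,\Omega\,v\tr v\big).
\end{equation}
For $\mu\in\Lambda$, write $\Omega-\im\mu+i\re\mu=r_\mu e^{i\vartheta_\mu}$ with $r_\mu>0$ and $\vartheta_\mu\in(0,\pi)$, and set $\vartheta=2\sum_\mu\vartheta_\mu$. Then $i\Omega-\mu=ir_\mu e^{i\vartheta_\mu}$ and $i\Omega+\bar\mu=ir_\mu e^{-i\vartheta_\mu}$. As $\Lambda$ is closed under conjugation,
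\[
(-1)^m(\det U)^2=e^{-i\vartheta}\prod_\mu r_\mu^2,\qquad
1-Yv=\frac{\det(U\tr-Y\tr Y)}{\det U}=\frac{\det(i\Omega I-X)}{\det(i\Omega I+X)}=e^{i\vartheta}.
\]
Multiplying $U+U\tr=Y\tr Y+2i\Omega I$ by $v\tr$ on the left and by $v$ on the right gives $2i\Omega\,v\tr v=1-(1-Yv)^2$. Thus $\Omega\,v\tr v=-e^{i\vartheta}\sin\vartheta$, and \eqref{eq:detZ} becomes
\[
\det Z=\frac{\sin(\phi-\vartheta)}{\sin\phi}\prod_\mu r_\mu^2 .
\]

Now fix $\phi$ and vary $\Omega$. The matrix $Z/\Omega=\Omega I-X\tr X/\Omega-\cot\phi\,Y\tr Y$ increases with $\Omega$ and is positive definite for large $\Omega$. So $Z>0$ at a given $\Omega$ if and only if $\det Z$ has no zero on $[\Omega,\infty)$. The angle $\vartheta$ decreases continuously to zero as $\Omega\to\infty$, so this happens if and only if $\vartheta<\phi$ at the given $\Omega$. Finally, $\vartheta<\phi<\pi$ forces $\vartheta_\mu<\pi/2$ for all $\mu$, that is, $\Omega>\omega$. For $\Omega>\omega$, one has $\vartheta=\Theta_\Lambda(\Omega)$, which completes the proof.
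\end{proof}

\end{document}
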